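\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[On Prescribing the Atoms of Semicircular Random Variables]
{On Prescribing the Atoms of Matrix-valued Semicircular Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the order of the matrix size needed to prescribe $N$ atoms of a matrix-valued semicircular random variable, when its first moment and completely positive variance may be chosen freely. Every probability measure with exactly $N$ support points is, up to a positive factor, the restriction to those points of the distribution of an $M_n(\C)$-valued semicircular random variable with nilpotent variance and $n\leq CN^{1/4}$. The exponent is optimal. We also show that a probability measure on finitely many rational points is the whole distribution of a matrix-valued semicircular random variable if and only if its mean is rational.
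\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables were introduced by Voiculescu \cite{V}, and Shlyakhtenko \cite{Sh} identified them as limits of Gaussian band matrices. Over $M_n(\C)$, such a variable $s$ is specified by a Hermitian first moment $D$ and a completely positive variance $\eta$, and the normalized trace gives it a scalar distribution $\mu_s$. When $\eta$ is symmetric with respect to the trace, the atoms of $\mu_s$ are well understood. Their masses are multiples of $1/n$ by a theorem of Shlyakhtenko and Skoufranis \cite{SS}, so there are at most $n$ of them, and Mai, Speicher and Yin \cite{MSY} computed them in terms of inner ranks. Less is known without symmetry. Huang, Su and Xu \cite{HSX} recently described the structure of the distribution for irreducible variances on the diagonal matrices. Soltanifar \cite[Proposition 4.1]{So} used nilpotent variances and continued fractions to prove a covering property: a probability measure with $N$ support points is a component of some $\mu_s$, with $n=N$.

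This paper asks how economical such a covering can be. The value $n=N$ is forced for symmetric variances, and we know of no better bound in general. We show that the correct order is $N^{1/4}$. For arbitrary positions and relative masses of the $N$ atoms, a nilpotent variance in size $n\leq CN^{1/4}$ suffices, provided $\mu_s$ may have further atoms elsewhere (Theorem \ref{th:upper}). If the positions are algebraically independent, every variance needs $n^4+n^2\geq N$ (Theorem \ref{th:lower}). The additional part of $\mu_s$ cannot in general be dispensed with, however large $n$ is, because a finitely supported $\mu_s$ obeys an arithmetic relation. For atoms at rational points this relation is the only obstruction: the measure is itself some $\mu_s$ exactly when its mean is rational (Theorem \ref{th:exact}).

The upper bound is a boundary interpolation theorem for Pick functions, in which the cost is the total size of the matrices inverted. The classical theory \cite{JR,AY} measures the degree instead, and needs degree of order $N$. Our use of products of a few basic functions, and the matching parameter count, follow the idea of Paterson and Stockmeyer \cite{PS}, who evaluate a polynomial of degree $N$ with $O(\sqrt N)$ nonscalar multiplications. Two difficulties are particular to our setting. Complete positivity allows the coefficients to vary only slightly, which we overcome by composing with a rapidly winding function. The points may also cluster at arbitrarily small scales, so we must first pull them apart, using functions of the same kind. The random maps in this step are a continuous version of universal hashing \cite{CW}.

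Section 2 contains the preliminaries. Section 3 solves the interpolation problem, and Section 4 applies it to atoms.

\section{Preliminaries}

We write $\C^+$ for the upper half-plane, $\Tr$ for the unnormalized trace and $E_{ab}$ for the matrix units. The following result is due to Speicher \cite[Theorem 4.3.1]{Sp} and to Helton, Rashidi Far and Speicher \cite{HRS}.

\begin{theorem}\label{th:dyson}
For every Hermitian $D\in M_n(\C)$ and completely positive $\eta:M_n(\C)\to M_n(\C)$ there is a self-adjoint $M_n(\C)$-valued semicircular random variable $s$ with first moment $D$ and variance $\eta$. For $z\in\C^+$, its Cauchy transform $G(z)=E[(z-s)^{-1}]$ is the unique matrix with negative definite imaginary part satisfying
\begin{equation}\label{eq:dyson}
G(z)^{-1}=z-D-\eta(G(z)).
\end{equation}
\end{theorem}

The function $G$ is the Cauchy transform of a compactly supported positive matrix-valued measure. The normalized trace of that measure is the \emph{distribution} $\mu_s$. As in \cite{So}, a probability measure $\mu$ is a \emph{component} of $\mu_s$ if $\mu_s\geq\alpha\mu$ for some $\alpha>0$.

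We use two more classical facts. By Choi's theorem \cite{C}, a linear map $\eta$ between matrix algebras is completely positive if and only if its Choi matrix $\sum E_{ab}\otimes\eta(E_{ab})$ is positive semidefinite. By the Poincar\'e--Miranda theorem \cite{Ku}, a continuous map from a box in $\R^k$ to $\R^k$ has a zero if, for each $j$, its $j$th coordinate is negative on one face orthogonal to the $j$th axis and positive on the other.

\begin{definition}
A \emph{network} is a finite list of square matrices of rational functions, called \emph{gates}, of the form
$$
F_k(z)=\Big(B_k-zP_k-\sum_{j<k}\eta_{kj}(F_j(z))\Big)^{-1},
$$
where $B_k=B_k^*$, $P_k\geq0$ and the $\eta_{kj}$ are completely positive. Its \emph{size} is the sum of the orders of the gates. It is \emph{strict} if all $P_k$ are positive definite, and \emph{regular} at $x\in\R$ if all the successive inverses exist at $z=x$. An \emph{output} is a function
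$$
f(z)=b+az+\sum_k\Tr(C_kF_k(z)),\qquad b\in\R,\quad a\geq0,\quad C_k\geq0.
$$
\end{definition}

A network is regular at all but finitely many points. By induction, its gates have positive semidefinite imaginary part on $\C^+$. Thus an output is a real rational Pick function, and a nonconstant output has positive derivative on $\R$ away from its poles. By the size of an output we mean the size of the network used to produce it.

\begin{lemma}\label{lem:strict}
For a strict network of size $n$ there is an $M_n(\C)$-valued semicircular random variable with nilpotent variance and Cauchy transform
$$
G=\bigoplus_kG_k,\qquad G_k=-P_k^{1/2}F_kP_k^{1/2}.
$$
Its distribution is finitely supported.
\end{lemma}

\begin{proof}
Put $Q_k=P_k^{-1/2}$. Denoting the diagonal blocks of $X$ by $X_{jj}$, define
$$
D=\bigoplus_kQ_kB_kQ_k,\qquad
\eta(X)=\bigoplus_k\sum_{j<k}Q_k\,\eta_{kj}(Q_jX_{jj}Q_j)\,Q_k .
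$$
The map $\eta$ is completely positive, and it is nilpotent because $j<k$. The function $G$ satisfies \eqref{eq:dyson} and has negative definite imaginary part on $\C^+$, so Theorem \ref{th:dyson} applies. Since $G$ is rational, the support is finite.
\end{proof}

We identify $\R\cup\{\infty\}$ with $\T=\R/\pi\mathbb Z$ by $\arctan$, and call $\arctan x$ the \emph{angle} of $x$. Let $d(x,y)$ be the distance between the angles of $x$ and $y$ in $\T$, so that $d(x,y)\leq|x-y|$. The following operations will be used throughout.

\begin{enumerate}
\item[(a)] Nonnegative combinations of outputs of a network, plus real constants, are outputs. If $f$ is a nonconstant output and $b\in\R$, one more scalar gate gives $1/(b-f)$.
\item[(b)] Networks can be juxtaposed, and a nonconstant output of one can be substituted for the variable of another. In both cases the sizes add.
\item[(c)] A rotation $x\mapsto\tan(\arctan x+\omega)$ needs at most one scalar gate, and it preserves $d$. Any $N$ points can be rotated into $[-N,N]$, by moving the midpoint of their largest gap to $\infty$.
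\item[(d)] Doubling the angle needs two scalar gates, since
$$\frac{2x}{1-x^2}=\frac1{1-x}+\frac1{-1-x}.$$
Hence, if $q$ is a power of two, $\Psi_q(x)=\tan(q\arctan x)$ has size $2\log_2q$. Its network is regular at every $x\in\R$ with $\Psi_q(x)\notin\{0,\infty\}$, because a value $\pm1$ is followed under doubling by $\infty,0,0,\dots$.
\end{enumerate}

\section{Interpolation at Real Points Using Small Networks}

In this section $N$ is larger than a suitable absolute constant, all implied constants are absolute, and
$$
R=2^{N^{1/5}}.
$$
Every fixed power of $N$ is therefore smaller than $R$, while $\Psi_q$ has size $O(N^{1/5})$ when $q\leq R^{O(1)}$. We begin with a random output that scatters points over the circle.

\begin{lemma}\label{lem:hash}
Let $0<\sigma\leq1/N$. There is a random output $\chi$ of size $O(\log(1/\sigma))$ whose angle $\vartheta$ has the following properties.
\begin{enumerate}
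\item[(i)] $0<\vartheta'\leq\sigma^{-101}$ on $[-2,2]$.
\item[(ii)] At any twelve or fewer points of $[-1,1]$ with mutual distances at least $\sigma$, the joint law of the values of $\vartheta$ is within total variation distance $\sigma^{30}$ of the uniform law.
\item[(iii)] On a given finite subset of $[-1,1]$, almost surely $\chi$ is injective, its network is regular, and the values of $\vartheta$ are irrational multiples of $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be uniform on $[1,2]^{12}$, let $q\in[\sigma^{-100},2\sigma^{-100}]$ be a power of two, and put
$$
\ell(x)=\sum_{j=1}^{12}\frac{\lambda_j}{j+2-x},\qquad \chi=\Psi_q\circ\ell .
$$
The size bound and (i) are immediate.

For (ii), add points so that there are exactly twelve. The linear map $\lambda\mapsto(\ell(x_i))_i$ has bounded entries, and by Cauchy's formula its determinant has modulus at least a constant times $\sigma^{66}$. So $(\arctan\ell(x_i))_i$ is supported on the image of a bounded parallelepiped under the coordinatewise arctangent. There its density is bounded and Lipschitz, with constants $O(\sigma^{-66})$. Divide $\R^{12}$ into cubes of side $\pi/q$. The cubes meeting the boundary of the support have total volume $O(1/q)$. Averaging the density over each cube therefore changes it by $O(\sigma^{-66}/q)\leq\sigma^{30}$ in $L^1$. Multiplication by $q$ takes the averaged law to the uniform law on $\T^{12}$.

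For $x\neq x'$, the function $\arctan\ell(x)-\arctan\ell(x')$ is real analytic and nonconstant in $\lambda\in\R^{12}$, so its level sets are null. Also $\ell(x)$ has a density. Together with (d), these facts give (iii).
\end{proof}

\begin{lemma}\label{lem:lagrange}
Let $K\leq N$ and $L$ be positive integers, and let $\theta_1,\dots,\theta_M\in\T$ have mutual distances at least $N^{-3}$. Suppose that, in a partition of $\T$ into $K$ equal arcs, each arc contains at most $2L$ of the points. For each $i$ there is a polynomial in $e^{2\ii\theta}$, of degree at most $36KL$, which equals $1$ at $\theta_i$ and $0$ at the other points, and whose coefficients have absolute sum at most $(8N^4)^{6L}$.
\end{lemma}

\begin{proof}
The kernel $\Pi(\theta)=\big(\frac1{3K}\sum_{k=0}^{3K-1}e^{2\ii k\theta}\big)^2$ satisfies $\Pi(0)=1$ and $|\Pi(\theta)|\leq(3K\sin\theta)^{-2}$. For points $\phi_a$ with mutual distances at least $\pi/(2K)$, the off-diagonal row sums of $(|\Pi(\phi_a-\phi_b)|)$ are at most $2\sum_{j\geq1}(3j)^{-2}<1/2$. Thus values of modulus at most $1$ at these points are interpolated by a combination of translates of $\Pi$ with coefficients of modulus at most $2$.

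Color the arcs with three colors, adjacent arcs differently. This splits the $\theta_l$ into $6L$ sets, each with at most $K$ points and mutual distances at least $\pi/K$. In each set, at most one point is closer than $\pi/(2K)$ to $\theta_i$. By the first paragraph there is a polynomial of degree less than $6K$, with absolute coefficient sum at most $4N$, equal to $1$ at $\theta_i$ and to $0$ at the remaining points of the set. If the close point is $\theta_l\neq\theta_i$, multiply by
$$(e^{2\ii\theta}-e^{2\ii\theta_l})/(e^{2\ii\theta_i}-e^{2\ii\theta_l}),$$
whose absolute coefficient sum is at most $2N^3$. The product over the $6L$ sets is the required polynomial.
\end{proof}

The next proposition is the source of the exponent $1/4$. It applies to points that are not too close together.

\begin{proposition}\label{pro:interp}
Let $1\leq M\leq N$, and let $x_1,\dots,x_M\in[-1,1]$ have mutual distances at least $N^{-6}$. There is a family of networks of size $O(M^{1/4}+N^{1/5})$, with fixed gate orders and with coefficients depending continuously on $y\in\R^M$, whose outputs $f_y$ satisfy, for every $i$:
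\begin{enumerate}
\item[(i)] $f_y(x_i)=y_i$;
\item[(ii)] $1\leq(\arctan f_y)'(x)\leq R^{18}$ whenever $|x-x_i|\leq1/R$;
\item[(iii)] the network is regular at $x_i$ if $y_i\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $L=\lceil N^{1/6}\rceil$ and $K=\lceil M/L\rceil$. Let $m$ be the least power of two with $m^4>36KL$, and let $r=m+1$. Then $m=O(M^{1/4}+N^{1/24})$.

\emph{Step 1: scattering the points.} Apply Lemma \ref{lem:hash} with $\sigma=N^{-6}$, and put $\theta_i=\vartheta(x_i)$. For one of $K$ equal arcs, let $W$ be the number of $\theta_i$ in it. The expansion of $\mathbb E(W-M/K)^{12}$ has $M^{12}$ terms, each involving at most twelve points. It therefore differs by $O(1)$ from the corresponding binomial moment, which is $O(L^6)$. Hence $\mathbb P(W>2L)=O(L^{-6})=O(1/N)$, while $K=O(N^{5/6})$. By union bounds, we can fix $\chi$ satisfying Lemma \ref{lem:hash}(iii) on the $x_i$, such that the $\theta_i$ satisfy the hypotheses of Lemma \ref{lem:lagrange}, and such that all the angles
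$$
m^j\theta_i+\pi a/r\qquad(0\leq j\leq3,\ 0\leq a\leq m)
$$
are at distance at least $N^{-3}$ from $\frac\pi2\mathbb Z$. Define
$$
u_{j,a}(x)=\tan\big(m^j\vartheta(x)+\pi a/r\big).
$$
By (c) and (d), all the functions $-1/u_{j,a}$ are outputs of one network of size $O(m+\log N)$. It is regular at the $x_i$, since the $\theta_i/\pi$ are irrational. On the set $J=\bigcup_i[x_i-1/R,x_i+1/R]$ we have $|u_{j,a}|^{\pm1}\leq2N^3$ and $|u_{j,a}'|\leq N^{O(1)}$.

\emph{Step 2: products of four functions.} Let $\omega=e^{2\pi\ii/r}$ and $\zeta=e^{2\ii\phi}$. From $\tan\phi=-\ii+2\ii/(1+\zeta)$ and a finite geometric sum we get
$$
\frac1r\sum_{a=0}^{m}\omega^{-ak}\tan(\phi+\pi a/r)=\frac{2\ii(-\zeta)^k}{1-(-\zeta)^r}\qquad(1\leq k\leq m).
$$
Multiply four of these identities, with $\phi=m^j\vartheta$ and $k=k_j$. The exponent $\sum_jk_jm^j$ runs through $m^4$ consecutive integers. So there is a function $A$ on $J$, with $|A|\geq1$, such that each $Ae^{2\ii k\vartheta}$, $0\leq k<m^4$, is a linear combination of the products
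$$
u_{\mathbf a}=u_{0,a_0}u_{1,a_1}u_{2,a_2}u_{3,a_3}
$$
with absolute coefficient sum $1$. Multiply the $i$th polynomial of Lemma \ref{lem:lagrange} by $A/A(x_i)$ and take real parts. Since $(8N^4)^{6L}\leq R$, we obtain real numbers $\gamma^i_{\mathbf a}$ with
\begin{equation}\label{eq:dual}
\sum_{\mathbf a}\gamma^i_{\mathbf a}u_{\mathbf a}(x_l)=\delta_{il},\qquad\sum_{\mathbf a}|\gamma^i_{\mathbf a}|\leq R .
\end{equation}

\emph{Step 3: two matrix gates.} Index $\C^{2r}$ by $0,\dots,m,0',\dots,m'$, and let $e$ be the vector of ones. Let $U$ be diagonal with entries $u_{0,a}$ at $a$ and $u_{1,a}$ at $a'$. Define $V$ in the same way from $u_{2,a}$ and $u_{3,a}$. The first gate is
$$
F=(U^{-1}-N^{-5}ee^T)^{-1}=U+\kappa\,Uee^TU,\qquad\kappa=\frac1{N^5-\Tr U}.
$$
On $J$ we have $\frac12N^{-5}\leq\kappa\leq2N^{-5}$, and $F$, $F'$ have norm $N^{O(1)}$. Define linear maps on $M_{2r}(\C)$ by
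$$
\Lambda_i(X)=\frac1{4\kappa(x_i)}\sum_{\mathbf a}\gamma^i_{\mathbf a}\,(X_{a_0a_1'}+X_{a_1'a_0})\,(E_{a_2a_3'}+E_{a_3'a_2}).
$$
Their Choi matrices are real symmetric. Both the maps and their Choi matrices have norm at most $R^2$. By \eqref{eq:dual},
\begin{equation}\label{eq:jac}
e^TV\Lambda_i(F)Ve=\delta_{il}\quad\text{at }x_l .
\end{equation}
The Choi matrix of $X\mapsto\Tr(X)1$ is the identity. Therefore
$$
\eta_c(X)=R^{-10}\Tr(X)1+\sum_ic_i\Lambda_i(X)
$$
is completely positive for all $c\in\R^M$ with $\|c\|_\infty\leq\rho:=R^{-13}$. For these $c$, take as second gate and as output
$$
\widetilde F_c=(V^{-1}-\eta_c(F))^{-1},\qquad g_c(x)=x+e^T\widetilde F_c(x)e .
$$
On $J$ we have $\|\eta_c(F)\|\leq R^{-9}$ and $\|\eta_c(F')\|\leq R^{-9}$. So the inverse exists, $\|\widetilde F_c-V\|\leq R^{-8}$, and
\begin{equation}\label{eq:gbounds}
|g_c|\leq R,\qquad1\leq g_c'\leq R .
\end{equation}
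The lower bound holds because $e^T\widetilde F_ce$ is itself an output. Moreover $\partial g_c/\partial c_i=e^T\widetilde F_c\Lambda_i(F)\widetilde F_ce$, so \eqref{eq:jac} gives
$$
\Big|\frac{\partial g_c(x_l)}{\partial c_i}-\delta_{il}\Big|\leq N^{O(1)}R^{-6}\leq\frac1{2N}.
$$
By the contraction principle, the system $g_c(x_l)=v_l$, $1\leq l\leq M$, has a unique solution with $\|c\|_\infty\leq\rho$ whenever each $v_l$ lies in
$$I_l=[g_0(x_l)-\rho/2,\ g_0(x_l)+\rho/2],$$
and the solution is continuous in $v$.

\emph{Step 4: amplification.} Choose a power of two $q\in[R^{16},2R^{16}]$. The interval $q\arctan(I_l)$ has length at least $q\rho/(1+R^2)>2\pi$. Hence $\Psi_q$ has a continuous right inverse $\R\to I_l$. Let $v_l$ be the image of $y_l$ under it, take the corresponding $c$, and put $f_y=\Psi_q\circ g_c$. This gives (i). The derivative of its angle is $qg_c'/(1+g_c^2)$, so \eqref{eq:gbounds} gives (ii). Property (iii) follows from (d). The total size is $O(m+N^{1/5})$.
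\end{proof}

We now remove the restriction on the distances. Nothing in the next bound depends on how the points cluster.

\begin{proposition}\label{pro:sep}
For every set $T$ of at most $N$ real points there is a nonconstant output $\Theta$ of size $O(N^{1/4})$ which maps the points of $T$ to points of $[-1,1]$ with mutual distances greater than $N^{-5}$.
\end{proposition}

\begin{proof}
Call a nonconstant output \emph{$h$-spread} if it maps $T$ injectively into $[-1,1]$, and every closed interval of length $N^{-5}$ contains at most $h$ of the images. A suitable linear function is $N$-spread. We shall turn an $h$-spread output, for $h\geq2$, into an $h/2$-spread one by adding
$$O\big((N/h)^{1/4}+N^{1/5}\big)$$
to its size. Repeating until $h<2$ proves the proposition, since the costs sum to $O(N^{1/4}+N^{1/5}\log N)$.

Let $X$ be the image of $T$ under an $h$-spread output, and put $\tau=R^{-200}$. Cut $X$ into \emph{clusters} at its gaps of length greater than $\tau$. Each cluster has diameter at most $N\tau$, and hence at most $h$ points. Let $Q_1,\dots,Q_M$ be the clusters with more than $h/2$ points, so that $M\leq2N/h$. No two of them fit in an interval of length $N^{-5}$, so their mutual distances exceed $N^{-6}$. Let $I_i=[x_i,x_i+\delta_i]$ be a shortest interval containing more than half of $Q_i$. Its endpoints belong to $Q_i$, and $0<\delta_i\leq N\tau$.

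Proposition \ref{pro:interp} provides outputs $f_\pm$ with $f_\pm(x_i)=\pm\sqrt{\delta_i}$ for all $i$. Three more gates give
$$
\Phi=\frac{-1}{-1/f_+-1/f_-}=\frac{f_+f_-}{f_++f_-}.
$$
(If $M=0$, take $\Phi(x)=x$.) We show that $\Phi$ magnifies each $I_i$. On the convex hull of $Q_i$, property (ii) gives $|f_\pm|\leq1$ and $1\leq f_\pm'\leq2R^{18}$. Write $f_\pm=\pm\sqrt{\delta_i}+v_\pm$ and $S=v_++v_-$. The functions $v_\pm$ have the same sign, so
$$
\Big|\Phi+\frac{\delta_i}{S}\Big|=\frac{|\sqrt{\delta_i}\,(v_--v_+)+v_+v_-|}{|S|}\leq\sqrt{\delta_i}+|S|\leq R^{-90}
$$
for $x\neq x_i$. With $w=S/\delta_i$, it follows that $d(\Phi,-1/w)\leq R^{-90}$ on the whole convex hull; at $x_i$ both values are $\infty$.

Suppose that $x\in I_i$, $x'\in Q_i$ and $|x-x'|\geq\delta_i/2$. Then $0\leq w(x)\leq4R^{18}$ and $|w(x)-w(x')|\geq1$, whence $d(w(x),w(x'))\geq R^{-37}$. Since $w\mapsto-1/w$ is a rotation, we conclude that
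\begin{equation}\label{eq:zoom}
d(\Phi(x),\Phi(x'))\geq R^{-37}-2R^{-90}\geq\tau .
\end{equation}

Call a pair $x,x'\in X$ \emph{resolved} if $|x-x'|\geq\tau$ or $d(\Phi(x),\Phi(x'))\geq\tau$. Every $Z\subset X$ with more than $h/2$ points contains a resolved pair. This is clear if $Z$ meets two clusters. Otherwise $Z$ consists of more than half of some $Q_i$. Then $Z$ contains a point $x\in I_i$, and it has diameter at least $\delta_i$ by the choice of $I_i$. So \eqref{eq:zoom} applies to $x$ and some $x'\in Z$.

It remains to move all resolved pairs apart with a single function. Rotate $\Phi$ to an output $\widetilde\Phi$ with $|\widetilde\Phi|\leq N$ on $X$, and set
$$
\Xi(x)=\frac{\lambda x+\lambda'\widetilde\Phi(x)}{2N},
$$
with $\lambda,\lambda'$ independent and uniform on $[0,1]$. Then $\Xi(X)\subset[-1,1]$, and $\Xi$ is almost surely injective on $X$. The images of a resolved pair are closer than $\sigma=\tau/(2N^3)$ with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs, so we can fix an injective $\Xi$ for which this never happens.

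Apply Lemma \ref{lem:hash} with this $\sigma$, at a cost of $O(N^{1/5})$. For a resolved pair, $d(\chi(\Xi(x)),\chi(\Xi(x')))<N^{-3}$ has probability at most $N^{-3}$. Fix $\chi$, injective on $\Xi(X)$, for which this never happens either. Finally, rotate the images into $[-N,N]$ and divide by $N$. All resolved pairs are now at distance at least $N^{-4}$, so the composite output is $h/2$-spread.
\end{proof}

\section{Prescribed Atoms of Matrix-Valued Semicircular Distributions}

The main theorem prescribes the positions of the atoms together with their relative masses.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ with the following property. Let $\mu$ be a probability measure on $\R$ whose support $T$ has $N$ points. Then there are $n\leq CN^{1/4}$, a self-adjoint $M_n(\C)$-valued semicircular random variable $s$ with nilpotent variance and finitely supported distribution, and $\alpha>0$, such that
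$$
\mu_s(\{t\})=\alpha\,\mu(\{t\})\qquad(t\in T).
$$
In particular, $\mu$ is a component of $\mu_s$.
\end{theorem}

\begin{proof}
Write $\mu=\sum_{i=1}^Mp_i\delta_{t_i}$, where $M=|T|$. At the expense of $C$, we may replace $N$ by the larger of $M$ and the constant required in Section 3.

Take $\Theta$ from Proposition \ref{pro:sep}, and replace it by $\frac12\Theta(z+\varepsilon_0)$ for a small generic real $\varepsilon_0$. Its network is then regular on $T$, and the points $x_i=\Theta(t_i)$ satisfy the hypotheses of Proposition \ref{pro:interp}. Note that $\Theta'(t_i)>0$. Choose first $\Gamma$ and then $Y>1$ so that
$$
6R^{18}\,\Theta'(t_i)<\Gamma/p_i<Y^2\,\Theta'(t_i)\qquad(1\leq i\leq M).
$$
For $(y,v)$ in the box $[1,Y]^M\times[-\frac12,\frac12]^M$, consider
$$
\psi=(f_y+f_{v-y})\circ\Theta .
$$
This is an output of size $O(N^{1/4})$. Its network depends continuously on $(y,v)$, and is regular on $T$ by Proposition \ref{pro:interp}(iii). We have $\psi(t_i)=v_i$, which has opposite signs on the faces $v_i=\pm\frac12$. Since $f_y'(x_i)=(1+y_i^2)(\arctan f_y)'(x_i)$, Proposition \ref{pro:interp}(ii) shows that $\psi'(t_i)-\Gamma/p_i$ is negative on the face $y_i=1$ and positive on the face $y_i=Y$.

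Now replace every $P_k$ in this network by $P_k+\varepsilon1$, and add $\varepsilon z$ to the output. Call the result $\psi_\varepsilon$. By compactness, for small $\varepsilon>0$ the new network is regular on $T$ throughout the box. Also $\psi_\varepsilon(t_i)$ and $\psi_\varepsilon'(t_i)$ converge uniformly on the box as $\varepsilon\to0$. Fix $\varepsilon$ so small that the signs on the faces persist. The Poincar\'e--Miranda theorem then gives $(y,v)$ with
$$
\psi_\varepsilon(t_i)=0,\qquad\psi_\varepsilon'(t_i)=\Gamma/p_i\qquad(1\leq i\leq M).
$$

Append the scalar gate $-1/\psi_\varepsilon$, whose coefficient $P$ is at least $\varepsilon$. We obtain a strict network of size $n=O(N^{1/4})$, and Lemma \ref{lem:strict} provides $s$. The last block of $G$ is $P/\psi_\varepsilon$, with residue $Pp_i/\Gamma$ at $t_i$. All other blocks are analytic at $t_i$. The assertion follows with $\alpha=P/(n\Gamma)$.
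\end{proof}

The exponent cannot be lowered, even if the masses are ignored and the variance is arbitrary. The proof keeps track of the coefficient field in the familiar algebraicity of $G$; compare \cite{A} and \cite[Proposition 2.2]{Ka}.

\begin{theorem}\label{th:lower}
If the distribution of a self-adjoint $M_n(\C)$-valued semicircular random variable has atoms at $N$ points that are algebraically independent over $\mathbb Q$, then $N\leq n^4+n^2$.
\end{theorem}

\begin{proof}
The Hermitian matrix $D$ and the Hermitian Choi matrix of $\eta$ are described by $n^2+n^4$ real numbers. Let $\Bbbk$ be the field they generate over $\mathbb Q(\ii)$. The power series $H(w)=G(1/w)$ satisfies
$$
H=w\big(1+(D+\eta(H))H\big).
$$
Consider the field generated over $\Bbbk(w)$ by the entries of $H$. For any derivation $\partial$ of this field over $\Bbbk(w)$, differentiating the equation gives a homogeneous linear system for $\partial H$ whose matrix is $1+O(w)$. Thus $\partial=0$, and the extension is algebraic.

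It follows that $g=n^{-1}\Tr G$ satisfies an equation $\sum_{j=0}^ka_j(z)g(z)^j=0$ on $\C^+$, with $a_j\in\Bbbk[z]$ and $a_k\neq0$. Near an atom $t$ the function $g$ is unbounded, which forces $a_k(t)=0$. So all the atoms are algebraic over $\Bbbk$, whose transcendence degree is at most $n^4+n^2$.
\end{proof}

We finish by asking when $\alpha=1$ is possible, with no restriction on $n$. The necessary condition below is an instance of the usual trace formula for a perturbation determinant.

\begin{theorem}\label{th:exact}
\begin{enumerate}
\item[(i)] If the distribution of a self-adjoint $M_n(\C)$-valued semicircular random variable $s$ has finite support $T$, there are integers $k_t$ with
$$
\sum_{t\in T}k_t=n,\qquad\sum_{t\in T}k_t\,t=n\int t\,d\mu_s(t).
$$
\item[(ii)] A probability measure whose support is a finite subset of $\mathbb Q$ equals $\mu_s$, for some $n$ and some such $s$, if and only if its mean is rational. In that case the variance can be chosen with $\eta^2=0$.
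\end{enumerate}
\end{theorem}

\begin{proof}
(i) The trace is faithful, so $G$ is rational with poles in $T$. By \eqref{eq:dyson}, the finite poles of $G^{-1}$ also lie in $T$. Hence $\det G$ has no zeros or poles in $\C\setminus T$, and it is a constant times $\prod_t(z-t)^{-k_t}$ for some integers $k_t$. Compare this with
$$
\det G=z^{-n}\big(1+z^{-1}\Tr D+O(z^{-2})\big),
$$
and note that $\Tr D=n\int t\,d\mu_s(t)$.

(ii) Necessity follows from (i). Conversely, let $p=(p_t)_{t\in T}$ be the masses, with rational mean, and let $N=|T|$. If $N\leq2$, the masses are rational, and a diagonal $D$ with $\eta=0$ suffices. Otherwise fix $b\in T$ strictly between its extreme points.

Let $w$ be any probability vector on $T$ with mean $b$. In an orthonormal basis whose last vector is $(\sqrt{w_t})_t$, the matrix $X=\diag(t)_{t\in T}$ has the form
$$
X=\begin{pmatrix}D_0&v\\v^*&b\end{pmatrix}.
$$
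Take $D=D_0\oplus b$ and $\eta(Z)=Z_{NN}\,vv^*\oplus0$, so that $\eta^2=0$. By Theorem \ref{th:dyson},
$$
G(z)=\Big(z-D_0-\frac{vv^*}{z-b}\Big)^{-1}\oplus\frac1{z-b}.
$$
The first block is the upper left corner of $(z-X)^{-1}$, and its trace is $\sum_t(1-w_t)/(z-t)$. For this variable, therefore, $N\mu_s$ has mass vector $\mathbf 1-w+\delta_b$.

Fix a strictly positive rational probability vector $w^0$ with mean $b$, and a rational $\lambda$ with $0<2\lambda<\min_tp_t$. The vectors with the same sum and mean as $p$ form an affine space defined over $\mathbb Q$. So there is a rational vector $p^0$ in it with $\|p-p^0\|_\infty<\lambda\min_tw^0_t$. Then $w=w^0-(p-p^0)/\lambda$ is a probability vector with mean $b$, and
$$
\rho=p-\lambda(\mathbf 1-w+\delta_b)=p^0-\lambda(\mathbf 1-w^0+\delta_b)
$$
is positive and rational. Let $n$ be a common denominator of $\lambda$ and the $\rho_t$. Take the direct sum of $n\lambda$ copies of the pair $(D,\eta)$ above and, for each $t$, of $n\rho_t$ copies of the scalar pair $(t,0)$. It has size $n$, its variance has square zero, and its distribution has masses $p$.
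\end{proof}

\begin{remarks}\normalfont
(i) The exponent $1/4$ needs both a nonsymmetric variance and a noncommutative algebra. For a trace-symmetric variance, $N$ atoms require $n\geq N$ by \cite{SS}. If $D$ is diagonal and $\eta$ preserves the diagonal matrices, then $G$ is diagonal and \eqref{eq:dyson} involves only $n^2+n$ real parameters. The proof of Theorem \ref{th:lower} then gives $N\leq n^2+n$ for algebraically independent atoms.

(ii) Theorem \ref{th:upper} gives no lower bound on $\alpha$. By Theorem \ref{th:exact}(i), on any fixed support with at least two points, $\alpha=1$ is impossible for almost every choice of masses, in every size $n$.

(iii) By Theorem \ref{th:exact}(ii), a binomial law with at least one trial is a matrix-valued semicircular distribution exactly when its success probability is rational. For supports containing irrational points, we do not claim that the condition in Theorem \ref{th:exact}(i) is sufficient.
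\end{remarks}

\end{document}
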